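# Lever: Accuracy-Aware Private Data Exploration at the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy-aware privacy engine takes an error tolerance from an analyst and tries to meet it at the least privacy cost. Known general methods for approaching that cost build a matrix over the data domain, which can be exponentially large. Independent noise avoids the matrix, but its cost grows as $\sqrt L$ over $L$ queries, however related they are.

We give Lever, a polynomial-time $(\epsilon,\delta)$-differentially private engine that only evaluates predicates on the table. Given bounds $n$ on the table size and $L$ on the session length, and $1/n\le\epsilon\le1$, it answers adaptively chosen counting queries within any requested tolerance
$$\alpha\ \ge\ (nL)^{o(1)}\,(\gamma^2L)^{1/3}/\epsilon ,$$
for inverse-polynomial $\delta$ and failure probability. Here $\gamma$ is the factorization norm of the queries on the table, which the engine need not know. As long as the budget suffices, a whole session costs at most $L^{1/3}(nL)^{o(1)}$ times as much as the best offline mechanism that is accurate on all tables. If one-way functions secure against polynomial-size circuits exist, no polynomial-time engine improves the exponent $1/3$.

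## 1 Introduction

Exploring a sensitive table is an adaptive process: each answer suggests the next question. Ge, He, Ilyas and Machanavajjhala [1] designed APEx for this setting. The analyst submits predicates and a tolerance, the owner fixes a privacy budget, and the engine looks for the cheapest mechanism that meets the tolerance.

### 1.1 The Challenge and The Problem

Two obstacles separate such an engine from the least possible cost. First, APEx charges each workload separately, so it gains nothing from structure shared across a session. Second, exploiting structure requires partitioning the domain by the predicates, and $L$ predicates can create $2^L$ cells. Online factorization mechanisms [2, 3] address the first obstacle, but take each query as an explicit vector over the domain.

For arbitrary predicates, the polynomial-time baseline is independent Gaussian noise. It supports about $n^2$ queries on $n$ records, and Ullman [4] showed that this is optimal in the worst case. His bound leaves open what happens when the queries have structure that the engine cannot read off their descriptions. We seek an engine that:

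- accepts arbitrary, adaptively chosen predicates;
- runs in time independent of the domain size;
- is private whatever the queries are;
- pays less whenever the session turns out to be structured.

### 1.2 Contributions and Solution Overview

- **An efficient interactive engine.** Lever meets tolerance $(nL)^{o(1)}(\gamma^2L)^{1/3}/\epsilon$ (Theorem 3.1). With constant $\epsilon$, constant relative error and inverse-polynomial $\delta$ and failure probability, it answers $n^{3-o(1)}/\gamma^2$ adaptive queries. For example, $\gamma=O(\log n)$ if the predicates select intervals in some ordering of the records unknown to the engine.
- **A competitive translator.** While its budget suffices, Lever's cost is within $L^{1/3}(nL)^{o(1)}$ of the offline optimum for the queries actually asked (Theorem 7.1).
- **A matching barrier.** Adapting the method of [4], we show that the dependence on $L$, $\gamma$ and $\epsilon$ is optimal in polynomial time up to subpolynomial factors, assuming one-way functions (Theorem 7.2).

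Unlike APEx, Lever uses $\delta>0$ and needs $n$ and $L$ in advance.

The main idea is that records hide one another. Each record's contribution is multiplied by secret Gaussian weights, so the noise takes the shape of the data without that shape being released. A leverage score detects poorly hidden records, which are promoted to noisier pools. Removing a record in mid-session could itself be visible, so there are pools for every dyadic time interval. Records that exhaust their allowance are subsampled into a further copy of the construction.

### 1.3 Organization

Sections 2 and 3 give the background and the main theorem. Section 4 describes Lever. Sections 5 and 6 establish accuracy and privacy, and Section 7 compares Lever with the optimum. Deferred proofs and related work are in the appendices.

## 2 Preliminaries and Background

A table $D$ is a multiset of at most $n$ records $r_j$. Two distributions are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the other's probability, plus $\delta$. An engine is $(\epsilon,\delta)$-differentially private (DP) if every analyst's views are $(\epsilon,\delta)$-close on tables that differ by adding one record.

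We use standard composition and AboveThreshold [5]. The latter reads $L$ statistics of sensitivity one and halts at the first that it judges to exceed a threshold. It is $(\epsilon,0)$-DP, and with probability $1-\beta$ all its judgments are correct up to $8\ln(2L/\beta)/\epsilon$.

The factorization norm $\gamma_2(V)$ is the least $\gamma$ such that $V_{ju}=\langle z_j,x_u\rangle$ with all $\|z_j\|\le1$ and $\|x_u\|\le\gamma$. The sum of the singular values is $\|\cdot\|_*$. Letters $c$ and $C$ denote small and large absolute constants. Running times count real arithmetic operations and exact samples.

We round $L\ge4$ up to a power of two and put $H=1+\log_2L$. Each time in $[1,L]$ lies in $H$ dyadic intervals. Every interval is a disjoint union of at most $2H$ dyadic intervals, and a proper prefix of a dyadic interval needs at most $H-1$. Two standard tools are proved in Appendix A.1.

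**Lemma 2.1.** *Let each row $e$ of $F$ be $\sqrt{q_e}$ times a row of $V$, set to zero outside some subinterval of $I$. Then $\|F\|_*\le2H\gamma_2(V)\sqrt{|I|\sum_eq_e}$.*

**Lemma 2.2.** *Let each $\nu_t$ be standard normal given the past, and let the vector $b_t$ be determined before $\nu_t$. Put $\xi_t=\sum_{u\le t}b_u\nu_u$ and $Q_t=\sum_{u\le t}\|b_u\|^2$, and fix $Q>0$.*

*(a) With probability at least $1-\beta$, $\|\xi_t\|^2\le4Q\ln(2/\beta)$ for all $t$ with $Q_t\le Q$.*

*(b) If always $Q_L\le Q$, then $\mathbb E\exp(\|\xi_L\|^2/4Q)\le\sqrt2$.*

## 3 Queries and Accuracy

At time $t\le L$ the analyst submits a predicate $\phi_t$ with values in $\{0,1\}$. The engine either estimates $\sum_j\phi_t(r_j)$, or denies the query and stops. The analyst sees all earlier answers and may even know $D$. Workloads are submitted one predicate at a time. The iceberg and top-$k$ queries of [1] follow by postprocessing counts of tolerance $\alpha$ and $\alpha/2$, respectively.

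Write $v_j(t)=\phi_t(r_j)$. Let $V_t$ be the matrix $(v_j(u))_{j,\,u\le t}$, and put $\gamma_t=\max\{1,\gamma_2(V_t)\}$. This quantity is nondecreasing in $t$. Define
$$\omega=\ln\frac{nL}{\delta\beta},\qquad \Lambda=\omega^{C}\exp\!\Big(C\sqrt{\log(nL)\log\log L}\Big).$$

**Theorem 3.1.** *Let $\alpha>0$, $1/n\le\epsilon\le1$ and $0<\delta,\beta<1/4$. Lever is $(\epsilon,\delta)$-DP. It evaluates each predicate once per record and otherwise runs in time $\mathrm{poly}(n,L,\omega)$. For every table and adaptive analyst, with probability at least $1-\beta$:*

1. *every released answer has error less than $\alpha$;*
2. *every query $t$ with $\alpha\epsilon\ge\Lambda(\gamma_t^2L)^{1/3}$ is answered.*

## 4 Lever Overview

**Parameters.** Set
$$R=\Big\lceil\sqrt{\log(2nL)/\log H}\Big\rceil,\qquad K=\lceil(2nL)^{1/R}\rceil,\qquad J=\lceil\log_2(nL)\rceil,$$
$$s=1+\lfloor\log_2(1/\epsilon)\rfloor,\qquad \delta_0=\frac{\delta\beta}{28ns^2},\qquad \kappa=C\omega,\qquad \zeta=\frac{c}{H^{R+1}\omega^4},\qquad h=\frac{c\,\alpha\epsilon}{\omega^2}.$$
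The constant in $\zeta$ is chosen after the one in $\kappa$. Call time $t$ *affordable* if
$$h^3\ge64(R+1)K^2H^5\gamma_t^2L/\zeta^4. \tag{1}$$
The condition in Theorem 3.1 implies (1). If (1) fails even with $\gamma_t$ replaced by $1$, Lever denies at once. We may therefore assume $\zeta h\ge1$ and $h\ge R+1$.

**The engine.** There are $s$ *stages*. Stage $k\in\{0,\dots,s-1\}$ has $\epsilon_k=2^k\epsilon$, and it may permanently declare a record *out*.

> **Algorithm 1 (Lever).** Draw independent uniform signs $\chi_{j,k}$ for $k\le s-2$. At time $t$:
>
> 1. For $k=0,\dots,s-1$, let $v_j^k(t)=v_j(t)$ if $k=0$, or if $j$ is out in stage $k-1$ and $\chi_{j,k-1}=+1$. Otherwise let $v_j^k(t)=0$. Pass these values to stage $k$ and obtain $y_t^k$.
> 2. Put $y_t=\sum_k2^ky_t^k$.
> 3. Feed $|y_t-\sum_jv_j(t)|$ to AboveThreshold, with threshold $3\alpha/4$ and privacy parameter $\epsilon/2$. If it halts, deny and stop. Otherwise release $y_t$.

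**A stage.** Stage $k$ uses $\sigma=h/\epsilon_k$ and $\rho=\zeta\epsilon_k$, so $\sigma\rho\ge1$. For each dyadic interval $I$ and level $\ell\in\{0,\dots,R\}$ it has a *pool* $(I,\ell)$, initially empty, with variance $q_\ell=K^{\ell-R}$. It keeps levels $\lambda(j,I)$, initially zero. All $g_{j,I,\ell}$ and $z_t$ below are independent standard normals, drawn separately for each stage.

> **Algorithm 2 (stage $k$ at time $t$).** For each dyadic $I\ni t$, from shortest to longest:
>
> 1. If $I$ has a child $I'\ni t$, raise every $\lambda(j,I)$ to at least $\lambda(j,I')$.
> 2. For $\ell=0,\dots,R$:
>    - Mark as *leaving* the members of $(I,\ell)$ with $\lambda(j,I)>\ell$.
>    - Admit each nonmember with $\lambda(j,I)=\ell$, unless it has already been admitted to $1/q_\ell$ pools of level $\ell$. In that case *refuse* it and set $\lambda(j,I)=R+1$.
>    - Screen the pool, and set $\lambda(j,I)=\ell+1$ for each promoted record.
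>
> Record $j$ is out if $\lambda(j,[1,L])=R+1$. Return
> $$y_t^k=\sum_{j\text{ not out}}v_j^k(t)+\sum_{I\ni t,\ \ell}\ \sum_{j\in(I,\ell)}\sqrt{q_\ell}\,g_{j,I,\ell}\,v_j^k(t)+\sigma z_t.$$

Levels never decrease. After each time step, $\lambda(j,I')\le\lambda(j,I)$ whenever $I'\subseteq I$. After time $t\in I$, record $j$ belongs to $(I,\ell)$ exactly when $\lambda(j,I)=\ell$. So each triple $e=(j,I,\ell)$ defines a *source* $f_e$, equal to $v_j^k$ on an interval of membership and zero elsewhere. It contributes the noise vector $\sqrt{q_e}\,g_ef_e$, where $q_e=q_\ell$.

**Screening.** Consider a pool with variance $q$ at time $t$, and put $\theta=q\rho^2$. Member $j$ has a weight $w_j$, initially $1$, and a vector $a_j$. This vector equals $\sqrt q\,v_j^k/\sigma$ from the time of admission through $t$, and zero elsewhere, except that coordinate $t$ is multiplied by a factor $\mu$, initially $0$. Define
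$$S=\mathrm{Id}+\sum_jw_ja_ja_j^\top,\qquad P_{ij}=\sqrt{w_iw_j}\,a_i^\top S^{-1}a_j .$$
The *leverage* of $j$ is $P_{jj}$. If $G$ is the Gram matrix of the vectors $\sqrt{w_j}a_j$, then
$$P=\mathrm{Id}-(\mathrm{Id}+G)^{-1}. \tag{2}$$
Let $p(x)$ be $0$ for $x\le1/2$, be $1$ for $x\ge1$, and be $1/(1+e^{-\kappa(x-3/4)})$ in between. Put $M_0=nJ$ and $M_1=\lceil sLH(R+1)n(J+1)/\delta_0\rceil$.

> **Algorithm 3 (screening).** Draw $M$ uniformly from $\{M_0+1,\dots,M_0+M_1\}$. For rounds $m=1,\dots,M$:
>
> (a) Set $\mu^2=\min\{1,m/M_0\}$.
>
> (b) Each member that is not leaving tosses a coin of bias $p(P_{jj}/\theta)$. On heads it is *promoted* and marked as leaving.
>
> (c) Remove the leaving members of weight $2^{-J}$, and halve the weights of the other leaving members.
>
> Finally, remove any member that is still leaving.

A round is *quiet* if no member is leaving after (b). At most $n(J+1)$ rounds of a screening are not quiet. Quiet rounds after round $M_0$ change nothing, so they can be skipped by sampling the geometric waiting time to the next promotion. This gives the stated running time.

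## 5 Accuracy Translator

We first analyze the answers with step 3 of Algorithm 1 omitted. Let $O_k(t)$ be the set of records that are out in stage $k$ after time $t$, and write $\sigma_k=h/\epsilon_k$. A record whose values in a stage have all been zero is never promoted there. Level $0$ refuses nobody, since $1/q_0\ge2L$. So only records passed to a stage can be out in it, and the stages telescope:
$$y_t-\sum_jv_j(t)=\sum_k2^kN_t^k+\sum_{k\le s-2}2^k\!\!\sum_{j\in O_k(t)}\!\!\chi_{j,k}v_j(t)-2^{s-1}\!\!\!\sum_{j\in O_{s-1}(t)}\!\!\!v_j(t). \tag{3}$$
Here $N_t^k$ is the Gaussian part of $y_t^k$. Three lemmas, proved in Appendix A.2, control these terms.

**Lemma 5.1.** *At an affordable time $t$, both $|O_k(t)|$ and the sum of the pool variances over all admissions so far in stage $k$ are at most $h/\epsilon_k^2$.*

**Lemma 5.2.** *With probability at least $1-\beta/4$, $|N_t^k|\le C\sigma_k\sqrt\omega$ for all $k$ and all affordable $t$.*

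**Lemma 5.3.** *With probability at least $1-\beta/2$, $|\sum_{j\in O_k(t)}\chi_{j,k}v_j(t)|\le C\sigma_k\sqrt\omega$ for all $k\le s-2$ and all affordable $t$.*

Since $\epsilon_{s-1}>1/2$, Lemma 5.1 gives $|O_{s-1}(t)|\le2\sigma_{s-1}$. Also $2^k\sigma_k=h/\epsilon$. Hence at affordable times the error (3) is at most $Cs\sqrt\omega\,h/\epsilon\le\alpha/2$ in absolute value. With probability at least $1-\beta/4$, AboveThreshold errs by less than $\alpha/4$. It then passes every affordable query and releases no answer of error $\alpha$ or more. This proves both accuracy claims of Theorem 3.1.

## 6 Privacy Analysis

A record affects the answers directly, and it also affects who else is promoted. We show that it stays hidden even if all the promotion coins are disclosed.

Fix a record $i$, an analyst, and the signs of all other records. We continue to omit step 3 of Algorithm 1. A *history* lists the queries, round counts, coins and stage answers. Record $i$ is a *ghost* in a stage if it follows Algorithms 2 and 3 as usual, but is left out of the stage's answers and out of the leverages used for other records' coins.

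For $-1\le d\le s-1$, let $E_d$ be the experiment in which all signs of $i$ are $+1$ and $i$ is a ghost in the stages above $d$. We stop an experiment if the last round of some screening is not quiet, counting the ghost. Since $M$ is uniform and independent of the coins, this has probability at most $\delta_0$.

Call the number of leading $+1$ signs of a record its *depth*. Apart from the stopping rule, $E_{-1}$ simulates Lever without $i$, and $E_d$ for $d\ge0$ simulates Lever given that $i$ has depth $d$.

### 6.1 One Stage

To compare $E_k$ with $E_{k-1}$, let $E'$ toss coins as in $E_k$ and form answers as in $E_{k-1}$. Put $\tau=\epsilon_k/(40s)$. In this subsection everything refers to stage $k$, and $S$ and $P$ include $i$ whenever it is a member.

**Lemma 6.1.** *In all three experiments, every leverage is at most $4\theta$ at step (b). Every leverage is less than $\theta$ after a quiet round.*

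*Proof.* Omitting $i$ only increases the other leverages. So a member that tosses tails has $P_{jj}<\theta$, which proves the second claim. Newly admitted vectors vanish when $\mu=0$, so each screening starts with all leverages below $\theta$.

Step (a) adds to $G$ a positive semidefinite matrix of trace at most $nq/(\sigma^2M_0)\le\theta/J$. By (2), it raises each leverage by between $0$ and $\theta/J$.

The terms that step (c) removes from $S$ have total trace at most $nL2^{-J}\le1$, so $S_{\rm new}\succeq S/2$. Thus (c) at most doubles any leverage, and does not raise that of a leaving member.

It follows that a member of weight $1$ has leverage at most $3\theta$ at step (b). Once leaving, it gains at most $\theta$ over its $J$ remaining rounds. ∎

Given a history, let $\Sigma=\sigma^2\mathrm{Id}+\sum q_ef_ef_e^\top$, summed over the sources of records other than $i$ and restricted to the answered times. Write $\|f\|_\Sigma^2=f^\top\Sigma^{-1}f$. Let $f_0$ equal $v_i^k$ until $i$ is out, and zero from then on.

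**Lemma 6.2.** *Every history satisfies*
$$\|f_0\|_\Sigma^2+\sum_{e\text{ of }i}q_e\|f_e\|_\Sigma^2\ \le\ \eta^2:=8(R+2)H^{2R+2}\rho^2 .$$

*Proof.* We show by induction on $\ell\le R$ that a completed dyadic interval $I$ with final level $\lambda(i,I)=\ell$ has
$$\|v_i^k\mathbf 1_I\|_\Sigma\le\sqrt2\,\rho H^\ell .$$
Let $f$ be the part of $v_i^k\mathbf 1_I$ from the admission of $i$ to $(I,\ell)$ onward. At the end of $I$, the matrix $S^-=S-a_ia_i^\top$ of this pool satisfies $\sigma^2S^-\preceq\Sigma$. By the Sherman–Morrison formula and Lemma 6.1,
$$\|f\|_\Sigma^2\le\frac{P_{ii}}{q_\ell(1-P_{ii})}\le2\rho^2 .$$
If $\ell=0$, admission occurred at the start of $I$ and we are done. Otherwise the part of $I$ before admission splits into at most $H-1$ dyadic intervals, each of final level below $\ell$. The triangle inequality and $1+(H-1)H^{\ell-1}\le H^\ell$ complete the induction.

The vector $f_0$, and each source of $i$, is a sum of at most $2H$ such dyadic pieces of level at most $R$. Finally, the refusal rule gives $\sum_{e\text{ of }i}q_e\le R+1$, summing over admissions. ∎

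**Lemma 6.3.** *$E_k$ and $E'$ are $(\tau,\delta_0/3)$-close.*

*Proof.* Queries and coins depend on the Gaussian variables only through earlier answers. So the density of a history is a product of the probabilities of its queries, round counts and coins, and one Gaussian density per stage. The mean and covariance of each Gaussian are read off from the history. Only the Gaussian factor of stage $k$ differs between the two experiments.

Write $\Sigma=BB^\top$ with $B$ lower triangular. Let $\bar y$ be the noiseless part of the stage answers in $E'$, and put $\nu=B^{-1}(y^k-\bar y)$. In $E'$, each $\nu_t$ is standard normal given the past.

Let $b_t$ collect the $t$-th coordinates of $B^{-1}f_0$ and of $\sqrt{q_e}B^{-1}f_e$ for all triples $e$ of $i$. Put $b_t=0$ after stopping. Then $b_t$ is determined before answer $t$, and $\sum_t\|b_t\|^2\le\eta^2$ by Lemma 6.2.

Put $\xi=\sum_tb_t\nu_t$ and $\bar g=(1,g)$, where $g$ is a standard normal vector. The likelihood ratio of $E_k$ to $E'$ is
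$$\mathcal L=\mathbb E_g\exp\Big(\langle\bar g,\xi\rangle-\tfrac12\sum_t\langle\bar g,b_t\rangle^2\Big).$$
Jensen's inequality bounds it below, and dropping the quadratic term bounds it above:
$$-\|\xi\|-\eta^2/2\ \le\ \ln\mathcal L\ \le\ \|\xi\|+\|\xi\|^2/2 .$$
Our choice of $\zeta$ makes $\eta^2\le c\tau^2/\omega$. Hence $|\ln\mathcal L|\le\tau$ whenever $\|\xi\|\le\tau/2$, and always $\mathcal L\le2\exp(\|\xi\|^2/8\eta^2)$. By Lemma 2.2(b), the event $\|\xi\|>\tau/2$ has probability at most $2\sqrt2\exp(-\tau^2/32\eta^2)\le\delta_0/3$ in both experiments. ∎

**Lemma 6.4.** *$E'$ and $E_{k-1}$ are $(\tau,\delta_0/3)$-close.*

*Proof.* Only the coins of records $j\ne i$ in pools containing $i$ differ. Omitting $i$ raises $P_{jj}$ by $P_{ij}^2/(1-P_{ii})$. So the argument of $p$ changes by $x_j/\kappa$, where Lemma 6.1 and $P_{ij}^2\le P_{ii}P_{jj}$ give
$$0\le x_j\le2\kappa P_{ij}^2/\theta\le32\kappa\theta .$$

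*Total influence on promotions.* Fix a pool and let $\psi=a_i^\top S^{-1}a_i$. It never decreases while $i$ has weight $1$, by (2) for step (a) and because $S$ decreases in step (c).

For $0\preceq\Delta\prec S$ we have $(S-\Delta)^{-1}\succeq S^{-1}+S^{-1}\Delta S^{-1}$. So in a round with $w_i=1$, step (c) raises $\psi$ by at least $\frac12\sum P_{ij}^2$, summed over the newly promoted $j$. After the last such round, $\psi\le8\theta$.

There are at most $J$ further rounds containing $i$. In each of them $\sum_jP_{ij}^2\le P_{ii}\le4\theta$, because $P^2\preceq P$. Thus $\sum P_{ij}^2\le20J\theta$ over all promotions in the pool. The values $\theta$ of the pools that admit $i$ sum to at most $(R+1)\rho^2$. Therefore every history has
$$\sum_{\text{promotions}}x_j^2\le1280\,\kappa^2J(R+1)\rho^2\le C\omega^4\rho^2. \tag{4}$$

*Privacy loss.* Sample from either experiment, and put $a=4\ln(6/\delta_0)/\tau$. Our parameters give $ax_j\le1/8$.

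First consider a coin for which one of the two arguments of $p$ lies outside $(1/2,1)$. Both biases are then within $e^{1-\kappa/4}$ of the same endpoint, $0$ or $1$. There are $e^{O(\omega)}$ coins in all. With $\kappa=C\omega$, these coins together contribute at most $\tau/4$ to the log-likelihood ratio, except with probability $\delta_0/6$.

For any other coin, let $\pi$ be its bias and $X\in\{0,1\}$ its outcome. The log-odds in the other experiment differ by $x=\pm x_j$, so the coin contributes $Z=-xX+\ln(1-\pi+\pi e^x)$. With $u=ax$,
$$\mathbb E\,e^{aZ-4u^2X}\le\exp\Big(\pi\big[a(e^x-1)+e^{-u-4u^2}-1\big]\Big)\le1 .$$
The last step uses $a(e^x-1)\le u+u^2$ and $e^{-u-4u^2}-1\le-u-4u^2+\frac94u^2$.

The product of these variables is a supermartingale. So, except with probability $\delta_0/6$,
$$\sum Z\le4a\sum_{\text{promotions}}x_j^2+\tau/4\le3\tau/4,$$
by (4) and the choice of $\zeta$. ∎

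### 6.2 Overall Privacy Guarantee

**Theorem 6.5.**

1. *Lever is $(\epsilon,\delta)$-DP.*
2. *Omit step 3, fix the signs of all records other than $i$, and let $k\le s-2$. Let $T$ consist of the queries and the sets $O_k(t)$. The laws of $T$ given $\chi_{i,k}=+1$ and given $\chi_{i,k}=-1$ are $(\epsilon_k,7s\delta_0)$-close.*

*Proof.* By Lemmas 6.3 and 6.4, $E_d$ and $E_{d-1}$ are $(\epsilon_d/(20s),\delta_0)$-close. Hence for $d>k\ge-1$, the experiments $E_d$ and $E_k$ are $(u_d,2s\delta_0)$-close, where $u_d=\epsilon_d/(10s)$.

Given that the depth of $i$ exceeds $k$, it equals $d$ with probability at most $2^{k+1-d}$. So $\mathbb Eu_d\le\epsilon_{k+1}/10$, which gives
$$\mathbb Ee^{u_d}\le e^{\epsilon_{k+1}/5},\qquad \mathbb Ee^{-u_d}\ge e^{-\epsilon_{k+1}/5}.$$
The corresponding mixture of the $E_d$ is therefore $(\epsilon_{k+1}/5,4s\delta_0)$-close to $E_k$. Undoing the stopping rule adds at most $3\delta_0$.

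For $k\ge0$ this proves claim 2 when the earlier signs of $i$ are all $+1$. Otherwise $\chi_{i,k}$ has no effect.

For $k=-1$ it shows that the session without step 3 is $(\epsilon/5,\delta)$-DP. The real transcript can be produced by completing that session, running AboveThreshold on its errors, and truncating. Given the session, each error has sensitivity one. Sequential composition proves claim 1. ∎

## 7 Comparison with the Optimal Mechanism

Let $\mathrm{OPT}(W,\alpha)$ be the infimum of $\epsilon'+\delta'$ over all $(\epsilon',\delta')$-DP mechanisms that answer the workload $W$ with maximum error below $\alpha$ with probability at least $9/10$. As in [1], accuracy is required on tables of every size. These mechanisms know $W$ in advance and have unlimited time.

Given a budget $B\le1$ and a tolerance $1\le\alpha\le n$, the *translator* runs Lever with the values $\epsilon\in\{B/2,B/4,\dots\}$ that are at least $1/\alpha$, smallest first. When a run denies a query, the next run takes over from that query. The parameters $\delta$ and $\beta$ are divided equally among the runs. The *charge* is the sum of the values $\epsilon$ started so far. By composition, the transcript through any given run is DP with that sum and $\delta$ as parameters.

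**Theorem 7.1.** *The translator is $(B,\delta)$-DP and runs in polynomial time. For some $\Lambda'=\Lambda\omega^{O(1)}$, the following holds with probability at least $1-\beta$. Whenever $W_t=(\phi_1,\dots,\phi_t)$ contains a satisfiable predicate and $\Lambda'L^{1/3}\,\mathrm{OPT}(W_t,\alpha)\le B$, all $t$ queries are answered within $\alpha$, at a charge of at most*
$$\Lambda'L^{1/3}\,\mathrm{OPT}(W_t,\alpha).$$

**Theorem 7.2.** *Assume one-way functions secure against polynomial-size circuits. Let $w$ divide $N$, let $m\le\mathrm{poly}(N)$ be a positive integer, and put*
$$n=mN,\qquad\epsilon=1/m,\qquad\alpha=n/2,\qquad L=\lceil240N^3(1+\ln w)/w\rceil .$$
*Let $\mathcal M$ be a polynomial-time $(\epsilon,1/(22n^2))$-DP mechanism that receives all $L$ predicates in advance as circuits. For large $N$, there are a workload of $\mathrm{poly}(N)$-size circuits and a table of $n$ records on which $\mathcal M$ denies, or errs by at least $\alpha$, with probability above $1/4$. The workload has factorization norm at most $\gamma=O(\sqrt w+\log N)$ over its entire domain. For $w=1$ it has $\mathrm{OPT}\le\mathrm{polylog}(N)/\alpha$.*

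In these instances $\alpha\epsilon=N/2$, which equals $(\gamma^2L)^{1/3}$ up to logarithmic factors. They therefore match Theorem 3.1, and for $w=1$ they match Theorem 7.1. The proofs are in Appendices A.3 and A.4.

## 8 Conclusions

An engine can exploit the structure of an adaptive session without examining the domain. Under one-way functions, the best polynomial-time competitive ratio has exponent $1/3$, and seeing the queries in advance does not improve it. It remains open whether $\Lambda$ can be made polylogarithmic. Our guarantees are asymptotic, and we have not evaluated Lever experimentally.

## A Theorems and Proofs

### A.1 Tools (Lemmas 2.1 and 2.2)

*Lemma 2.1.* Take an optimal factorization $V_{ju}=\langle z_j,x_u\rangle$. Let $p_e$ indicate a dyadic decomposition of the interval of row $e$, and let $d_u$ indicate the dyadic intervals containing $u$. Then
$$F_{eu}=\langle\sqrt{q_e}\,z_{j(e)}\otimes p_e,\ x_u\otimes d_u\rangle ,$$
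with $\|p_e\|^2\le2H$ and $\|d_u\|^2=H$. The nuclear norm of a product is at most the product of the Frobenius norms. ∎

*Lemma 2.2.* For $A>\|b\|^2$, Gaussian integration and Cauchy–Schwarz give
$$\mathbb E\,A^{-1/2}e^{\|x+b\nu\|^2/2A}\le(A-\|b\|^2)^{-1/2}\,e^{\|x\|^2/2(A-\|b\|^2)} .$$
So with $A_t=Q+Q_t$, the process $\sqrt{Q/A_t}\,e^{\|\xi_t\|^2/2A_t}$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives (a), and taking expectations gives (b). ∎

### A.2 Accuracy (Lemmas 5.1–5.3)

*Lemma 5.1.* Fix a pool $(I,\ell)$ with $n_I$ admissions up to time $t$. The potential $\ln\det S$ starts at zero and is nonnegative. It increases only in step (a). A promoted member has leverage above $\theta/2$ and loses half its weight. By concavity of $\ln\det$, each promotion lowers the potential by at least $\theta/4$.

To bound the increases, let $\Gamma$ be the unweighted Gram matrix of the vectors $a_j$ of all records ever admitted, extending each vector in time even after its record leaves. Let $\mathsf W=\operatorname{diag}(w_j)$, with weight zero for removed records. Step (a) adds a matrix $xx^\top$ to $\Gamma$, and raises the potential by
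$$\ln\big(1+x^\top(\mathsf W^{-1}+\Gamma)^{-1}x\big)\le\ln\big(1+x^\top(\mathrm{Id}+\Gamma)^{-1}x\big).$$
Zero weights are handled by continuity. The right sides telescope to the final value of $\ln\det(\mathrm{Id}+\Gamma)$. By $\ln(1+u^2)\le u$ for $u\ge0$ and Lemma 2.1, this is at most $2H\gamma_t\sqrt{|I|q_\ell n_I}/\sigma$.

Let $F_\ell$ count the promotions at level $\ell$, and put $X_\ell=q_\ell\sum_In_I$. Since $\sum_I|I|=HL$, Cauchy–Schwarz gives
$$q_\ell F_\ell\le\frac{8H\gamma_t\sqrt{HLX_\ell}}{\rho^2\sigma}\le\frac{\sqrt{\bar XX_\ell}}{KH},\qquad\text{where }\ \bar X=\frac{h}{(R+1)\epsilon_k^2}\ge1 .$$
The second inequality is (1).

An admission at level $\ell+1$ in $I$ requires a promotion of that record at level $\ell$ in some $I'\subseteq I$. One promotion accounts for at most $H$ admissions. So $X_{\ell+1}\le KHq_\ell F_\ell\le\sqrt{\bar XX_\ell}$. As $X_0\le1$, every $X_\ell$ is at most $\bar X$. This proves the variance bound.

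A record that is out was either promoted at level $R$ or refused at some level $1\le\ell\le R$. The first case covers at most $F_R\le\bar X$ records. A record refused at level $\ell$ has $1/q_\ell$ admissions there, so the second covers at most $X_\ell$ records per level. The total is at most $(R+1)\bar X$. ∎

*Lemma 5.2.* Write $N_t^k=\langle g,\varphi_t\rangle+\sigma z_t$, where $\varphi_t=(\sqrt{q_e}f_e(t))_e$. Let $\Phi_t$ have rows $\varphi_1,\dots,\varphi_t$. Given all signs and the history through time $t$, the vector $g$ is Gaussian, with some mean $\hat g_t$ and covariance $C_t=(\mathrm{Id}+\Phi_t^\top\Phi_t/\sigma^2)^{-1}$.

The process $\hat g_t$ has the form in Lemma 2.2, with $Q_t=\operatorname{tr}(\mathrm{Id}-C_t)$. At affordable times, Lemmas 2.1 and 5.1 give
$$Q_t\le\|\Phi_t\|_*/\sigma\le2H\gamma_t\sqrt{L/h}\le h,\qquad\|\varphi_t\|^2\le h/\epsilon_k^2 .$$
By Lemma 2.2(a), except with probability $\beta/(8s)$, we have $\|\hat g_{t-1}\|\le C\sqrt{h\omega}$ at all affordable times. Then $|\langle\hat g_{t-1},\varphi_t\rangle|\le C\sigma\sqrt\omega$.

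Conditionally on the past, the rest of $N_t^k$ is centered Gaussian, with variance at most $\|\varphi_t\|^2+\sigma^2\le2\sigma^2$ at affordable times. A union bound over times and stages finishes the proof. ∎

*Lemma 5.3.* Fix $k$, write $\chi_j=\chi_{j,k}$, and let $T$ be as in Theorem 6.5. Put $b_j=\mathbb E[\chi_j\mid T,\chi_1,\dots,\chi_{j-1}]$ and $\delta'=7s\delta_0$.

Let $p_\pm$ be the probability that $b_j>\epsilon_k$ given $\chi_j=\pm1$. Theorem 6.5 gives $p_+-p_-\le\epsilon_kp_++\delta'$, and so
$$\mathbb E(b_j-\epsilon_k)_+=\tfrac12\big[p_+-p_--\epsilon_k(p_++p_-)\big]\le\delta'/2 .$$
The same holds for $-b_j$. By Markov's inequality, $\sum_j(|b_j|-\epsilon_k)_+\le1$ except with probability $n\delta'\le\beta/(4s)$.

Given $T$, the coefficients $u_j=v_j(t)\mathbf 1[j\in O_k(t)]$ are fixed, and the $\chi_j-b_j$ are martingale differences. At affordable times $\sum_ju_j\le h/\epsilon_k^2$. Azuma's inequality gives, except with a further probability $\beta/(4s)$,
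$$\Big|\sum_j\chi_ju_j\Big|\le\frac h{\epsilon_k}+1+\frac{C\sqrt{h\omega}}{\epsilon_k}$$
for all affordable $t$. Sum the failure probabilities over $k$. ∎

### A.3 Competitive Ratio (Theorem 7.1)

Let $U$ be a nonsingular $d\times d$ submatrix of the matrix of $W_t$, with queries as rows and domain elements as columns. Put $\Delta=|\det U|^{1/d}$. We claim that
$$\mathrm{OPT}(W_t,\alpha)\ge\min\{1,\Delta/\alpha\}/14. \tag{5}$$

Let $m=\lceil6\alpha/\Delta\rceil$, and suppose that an accurate mechanism has $m(\epsilon'+\delta')\le1/2$. Run it on a table with multiplicities $x$ uniform in $\{0,m\}^d$. Let $y$ be its $d$ relevant answers, and put $e=U^{-1}y-x$.

Changing one $x_j$ moves the output by at most $1/2$ in total variation. So any guess of $x_j$ from $y$ and the other coordinates fails with probability at least $1/4$. Hence for any coefficients $c_l$, with probability at least $0.15$ the answers are accurate and $|e_j-\sum_{l\ne j}c_le_l|\ge m/2$.

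By Gram–Schmidt, $A=\mathbb E[ee^\top\mathbf 1_{\rm accurate}]$ has determinant at least $(m^2/27)^d$. Hadamard's inequality gives $\det(UAU^\top)\le\alpha^{2d}$. So $m^2\Delta^2\le27\alpha^2$, a contradiction. This proves (5).

Matoušek, Nikolov and Talwar [6] proved that a matrix $V$ of rank $r\ge1$ has a square submatrix with $\Delta\ge\gamma_2(V)/(C\log2r)$. A satisfiable predicate supplies a submatrix with $\Delta=1$. The hypothesis forces $\mathrm{OPT}<1/14$, so (5) yields $\gamma_t\le C\alpha\,\mathrm{OPT}\log L$.

Put $\epsilon^\circ=\Lambda(\gamma_t^2L)^{1/3}/\alpha$, with $\Lambda$ computed for the parameters of a single run. For a suitable $\Lambda'$,
$$4\epsilon^\circ\le\Lambda'L^{1/3}\,\mathrm{OPT}\le B.$$
Each run sees a submatrix of $V_t$. By Theorem 3.1, no run with $\epsilon\ge\epsilon^\circ$ denies up to time $t$. The first such value is below $2\epsilon^\circ$, so the charge is below $4\epsilon^\circ$. ∎

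### A.4 Hardness (Theorem 7.2)

**The code.** Split $N$ users into consecutive blocks of size $w$. Independently for each query, shuffle every block and draw $k$ uniformly from $\{0,\dots,N\}$. Let $x\in\{0,1\}^N$ indicate the first $k$ users in the resulting order. Define
$$s_i(x)=\Pr[i\text{ is in position }k\mid x]-\Pr[i\text{ is in position }k+1\mid x].$$
These scores have three properties.

1. $\sum_is_i=\mathbf 1[k=N]-\mathbf 1[k=0]$.
2. $\mathbb E[s_i\mid x_{-i}]=0$. Given the order, the two events are equally likely and produce the same $x_{-i}$.
3. $\mathbb E\sum_is_i^2\le2(1+\ln w)/w$. Given $x$, position $k$ is uniform among the ones of the last nonempty block, and position $k+1$ among the zeros of the first nonfull block. Each of these two counts takes every value in $\{1,\dots,w\}$ for $N/w$ choices of $k$.

**The workload.** Let $x_1,\dots,x_L$ be the sampled vectors, and commit to each user's $L$ bits. One-way functions give perfectly binding commitments that hide against polynomial-size circuits: fix a binding first message in Naor's scheme [7, 8].

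A record consists of an index $i$, a string and an opening. Predicate $\phi_t$ accepts if the record validly opens commitment $i$ and bit $t$ of its string is one. Over the entire domain, each predicate thus selects the valid records of a prefix of blocks and of at most $w$ further users. The prefix part has factorization norm $O(\log N)$, and the rest at most $\sqrt w$. For $w=1$, the binary tree mechanism [9, 10] gives the bound on OPT.

**The attack.** Let $D$ hold $m$ copies of each user's valid record. Suppose that for every such workload, $\mathcal M$ has error below $\alpha$ on $D$ with probability at least $3/4$. Let $a_t\in\{\pm1\}$ indicate whether answer $t$ exceeds $n/2$, with $a_t=1$ on denial. Put $Z_i=\sum_ta_ts_i(x_t)$. By property 1,
$$\mathbb E\sum_iZ_i\ge L/(N+1)\ge L/(2N).$$

Now delete the $m$ copies of user $i$. By group privacy, the output is $(1,1/(8N^2))$-close to the original. Next replace commitment $i$ by a commitment to zeros. This changes $\mathbb E|Z_i|/L$ negligibly, since $|Z_i|/L\in[0,1]$ is efficiently computable. In the resulting experiment, property 2 and independence across queries give $\mathbb EZ_i^2=L\,\mathbb Es_i^2$.

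Summing over $i$, and using property 3 and Cauchy–Schwarz, we obtain for large $N$
$$\frac L{2N}\le e\sqrt{\frac{2NL(1+\ln w)}w}+\frac L{4N}.$$
Thus $L\le32e^2N^3(1+\ln w)/w$, contradicting the choice of $L$. ∎

## B Related Work

**Accuracy-aware engines.** APEx [1] posed the translation problem and suggested reusing past answers. CacheDP [11] implements such reuse with a cache and evaluates its savings experimentally.

**Workload-adaptive mechanisms.** Nikolov, Talwar and Zhang [12] obtain near-optimal offline mechanisms from an explicit workload matrix, and (5) is a variant of their lower bounds. Nikolov, Tang and Ullman [2] compete online with the factorization norm for nonadaptive queries, and Nikolov and Tang [3] take up adaptive queries. These are the closest results to ours. They work with a matrix over the domain, and by Theorem 7.2 polylogarithmic ratios cannot carry over to polynomial time for general predicates.

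**Noise shaped by the data.** Adding noise with the data's covariance, after removing records of high leverage, comes from private mean estimation [13, 14]. Dagan et al. [15] and Gaucher et al. [16] study the cost of an unknown covariance in high dimensions. In those problems all coordinates are available at once.

**Borrowed tools.** The dyadic decomposition comes from continual counting [9, 10]. Retiring individual records follows [17], and charging only for coins that land heads is in the spirit of target charging [18]. Lemma 5.3 uses the principle that privacy implies generalization, argued through posteriors as in [19].

**Hardness.** Theorem 7.2 follows Ullman's reduction [4]. Its code is a randomized Boneh–Shaw code [20] when $w=1$, and reaches the length of Tardos's code [21], up to a logarithm, when $w=N$.
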